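# Convexity forces active subspaces: sharp dimension-free rates for convex polynomials and for chaos truncations of convex functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-based dimension reduction presupposes that the quantity of interest (QoI) has a low-dimensional active subspace. We ask whether convexity alone supplies one. We measure the mean square of the gradient outside an $r$-dimensional subspace, relative to a natural scale of the QoI, and determine its worst-case decay uniformly in the number of inputs.

For a convex polynomial of even degree $p$ with i.i.d. symmetric log-concave inputs, such as Gaussian or uniform ones, the sharp rate is $r^{-1/2-1/p}$. The span of $r$ sampled gradients attains it in expectation. For the degree-$d$ polynomial chaos truncation of a convex function of Gaussian inputs, under a second-moment condition, the sharp rate is $r^{-1/(d-1)}$. If that function is also Lipschitz, the span of $k$ of its gradients captures the truncation at the slower rate $k^{-1/d}$, which is sharp up to a logarithm. All constants depend only on the degree. The polynomial case rests on a dimension-free reverse Jensen inequality for Hessians of convex polynomials.

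## Introduction

Stochastic collocation and Galerkin methods become affordable once a QoI $Q(y)$, $y\in\mathbb R^N$, is replaced by a function of a few linear combinations of its inputs. Stoyanov and Webster [16] find such combinations by sampling $\nabla Q$, and argue for a convergence rate of $1/k$ in the number of samples, independently of $N$. They point out that the method can succeed only if a small active subspace exists. Their model problem is the Karhunen–Loève (KL) functional $Q(y)=y^TAy$ with $A\succeq0$, and in their tests the spectrum of $A$ is made to decay.

Later analyses are conditional in the same way. The error of a reduced model is bounded by the eigenvalue tail of $\mathbb E[\nabla Q\nabla Q^T]$ in [3, 17], and the estimation of this matrix is studied in [4]. These results do not say that the tail is small.

For the KL functional, however, no decay needs to be assumed. The $r$-th eigenvalue of $A$ is at most $\operatorname{tr}A/r$, so the tail is $O((\mathbb EQ)^2/r)$. This observation underlies the Hutch++ trace estimator [11], and the randomized range finder [7] locates a suitable subspace. The only property of $A$ that is used is the convexity of $Q$. This leads to our question: *does convexity force an active subspace when the gradient is nonlinear, and what then replaces the linear rate?*

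The closest results we know concern support functions of Gaussian inputs. De, Nadimpalli, O'Donnell and Servedio [5] approximate these by a dimension-free number of linear forms. Nadimpalli [14] reduces the number to $\exp(O(\varepsilon^{-2}))$ for $L^2$ error $\varepsilon$ relative to the mean, which gives a squared error $O(1/\log r)$ in $r$ variables. General Gaussian polynomials can be reduced to a bounded number of features, but those features are nonlinear [9].

We find the exact power law at each fixed degree. The table lists the worst-case squared errors, in the normalizations of §1. Admissible inputs are i.i.d., symmetric and log-concave.

| Function to be reduced | Inputs | Best subspace of dimension $r$ | Span of $k$ gradients of $Q$ |
|---|---|---|---|
| Convex polynomial $Q$ of even degree $p$ | admissible | $r^{-1/2-1/p}$ | $k^{-1/2-1/p}$ |
| Degree-$d$ truncation of a convex $Q$ | Gaussian | $r^{-1/(d-1)}$ | $k^{-1/d}$ up to a logarithm, for Lipschitz $Q$ |

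In degree two, both optimal rates reduce to the linear rate of the KL functional. In higher degree they separate. The exponent for truncations tends to zero, while the exponent for convex polynomials stays above $1/2$.

Our proofs treat the normalized gradient as a signal planted in Gaussian noise. If many eigenvalues were large, convexity would allow $Q$ to detect a signal that is too weak to be detected. The detection estimates adapt the second-moment method for spiked tensors [12] and its low-degree version [10].

The sharp polynomial exponent also requires the inequality $\mathbb E\|\nabla^2Q\|_F^2\le C_p\|\mathbb E\nabla^2Q\|_F^2$ for convex polynomials of Gaussian inputs. It yields, for all polynomial norms in a suitable position, the order of relative variance that Paouris and Valettas [15] obtained for subspaces of $L_p$. Its proof uses a dyadic decomposition in the manner of [1], and an ordering of tensor indices followed by Grönwall's inequality, as in stochastic localization [6].

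Section 1 fixes the setting, and §2 proves the decay estimates. Section 3 analyzes the span of sampled gradients. Section 4 gives the examples that establish sharpness.

## 1 Problem setting

We call $y\in\mathbb R^N$ *admissible* if its coordinates are i.i.d. with an even log-concave density of variance one. This includes the standard Gaussian vector, denoted by $g$, and the uniform distribution on $[-\sqrt3,\sqrt3]^N$. Primes denote independent copies of random variables.

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a tensor, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Throughout, $d\ge2$ is an integer and $p=2m\ge2$ is even. The positive constants $c,C$ depend only on $d$ or $p$ and may change from line to line.

For a convex function $Q:\mathbb R^N\to\mathbb R$ we use two scales,

$$\Delta(Q)=\mathbb EQ(y)-Q(0),\qquad \sigma(Q)=\|Q(2g)-Q(0)\|_2 .$$

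The first is the error made when the mean is replaced by the nominal value. For Gaussian inputs, $\Pi_dQ$ denotes the orthogonal projection of $Q$ onto the polynomials of degree at most $d$, that is, its polynomial chaos truncation. The truncation need not be convex.

**Example 1 (Convex quantities of interest)** Let $u(y)$ solve a linear PDE whose forcing is affine in $y$, and let $A(y)$ be a symmetric matrix that is affine in $y$. Whenever they are finite, $\int|u|^p\,dx$, $\int|\nabla_xu|^p\,dx$ and $\operatorname{tr}A(y)^p$ are convex polynomials. The peak value $\sup_xu$ and the largest eigenvalue of $A(y)$ are convex, but in general not polynomial.

We use four standard facts.

**(F1)** If $y$ is log-concave, $\deg f\le j$ and $1\le q<\infty$, then $\|f(y)\|_q\le C_{j,q}\|f(y)\|_1$; see [2].

**(F2)** If $\deg f\le j$ and $\|f(g)\|_2\le1$, then $\mathbb E\exp(c_j|f(g)|^{2/j})\le2$. This follows from the hypercontractive bound $\|f\|_q\le(q-1)^{j/2}\|f\|_2$ for $q\ge2$; see [8].

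**(F3)** If a univariate polynomial of degree at most $p$ is bounded in absolute value by $K$ on $[0,1]$, then its coefficients are bounded by $CK$.

**(F4)** For a polynomial $f$, put $T_j=\mathbb E\nabla^jf(g)$. The Hermite expansion gives, for $x\in\mathbb R^N$ and $0\le\theta\le1$,

$$\mathbb Ef(x+g)=\sum_j\frac{\langle T_j,x^{\otimes j}\rangle}{j!},\qquad \mathbb E_g\Big(\mathbb E_{g'}f(\sqrt\theta\,g+\sqrt{1-\theta}\,g')\Big)^2=\sum_j\frac{\theta^j|T_j|^2}{j!}.$$

### 1.1 Active and passive subspaces

Let $\lambda_1(f)\ge\lambda_2(f)\ge\dots$ be the eigenvalues of $\Sigma_f=\mathbb E[\nabla f(y)\nabla f(y)^T]$, extended by zeros. For an active subspace $V$, let $P_V$ and $P_V^\perp$ be the orthogonal projections onto $V$ and onto the passive subspace $V^\perp$. Define the gradient error and the reduction error by

$$\mathcal G_f(V)=\mathbb E|P_V^\perp\nabla f(y)|^2,\qquad \mathcal R_f(V)=\mathbb E\big(f(y)-\mathbb E[f(y)\mid P_Vy]\big)^2 .$$

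Then $\min_{\dim V\le r}\mathcal G_f(V)=\sum_{i>r}\lambda_i(f)$.

Suppose that the inputs are Gaussian, and expand $f$ in Hermite polynomials in a basis adapted to $V\oplus V^\perp$. Then $\mathcal R_f(V)$ is the sum of the squared coefficients with positive passive degree, and $\mathcal G_f(V)$ is the same sum weighted by that degree. Hence

$$\mathcal R_f(V)\le\mathcal G_f(V)\le d\,\mathcal R_f(V)\qquad\text{if }\deg f\le d. \tag{1.1}$$

For Gaussian inputs, the upper and lower bounds on $\mathcal G$ in our theorems therefore hold for $\mathcal R$ as well. For other inputs we make claims only about $\mathcal G$.

**Remark 1 (Freezing the passive variables)** The reduced model of [16] fixes the passive variables instead of averaging over them. For Gaussian inputs, fixing them at one random draw costs only a factor of two, since $\mathbb E\big(f(g)-f(P_Vg+P_V^\perp g')\big)^2=2\mathcal R_f(V)$.

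**Remark 2 (Role of the hypotheses)** Take Gaussian inputs, $N=2r$ and $\dim V=r$. The nonconvex function $Q=N^{-1/2}\sum_i(-1)^iy_i^2$ has bounded $\sigma(Q)$ and $\mathcal G_Q(V)=2$. The convex function $Q=\max_iy_i/\sqrt{\log N}$ has bounded $\sigma(Q)$ and $\mathcal G_Q(V)=1/(2\log N)$. So neither convexity nor the restriction on the degree can simply be dropped.

## 2 The gradient and convexity

At every point $y$ where a convex function $Q$ is differentiable, and for every $x$,

$$\langle\nabla Q(y),x\rangle\le Q(y+x)-Q(y)\le\tfrac12Q(2y)+\tfrac12Q(2x)-Q(y). \tag{2.1}$$

We will take $x$ to be a multiple of the following normalized gradient.

**Lemma 1 (Test vector)** *Let $f$ be a polynomial of degree at most $d$, let $U$ be a subspace of codimension at most $s$, and suppose that $\lambda_{r+s}(f)>0$. There is a polynomial map $w:\mathbb R^N\to U$ of degree at most $d-1$ such that $\mathbb E\,w(y)w(y)^T$ is an orthogonal projection of rank $r$ and*

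$$\mathbb E\langle\nabla f(y),w(y)\rangle\ge r\sqrt{\lambda_{r+s}(f)}.$$

**Proof.** The span of the first $r+s$ eigenvectors of $\Sigma_f$ meets $U$ in dimension at least $r$. Choose an $r$-dimensional subspace $E$ of the intersection, and let $\Sigma_E$ be the compression of $\Sigma_f$ to $E$. All eigenvalues of $\Sigma_E$ are at least $\lambda_{r+s}(f)$. The map $w=\Sigma_E^{-1/2}P_E\nabla f$ satisfies $\mathbb Eww^T=P_E$ and $\mathbb E\langle\nabla f,w\rangle=\operatorname{tr}\Sigma_E^{1/2}$. □

**Theorem 1 (Truncations of convex functions)** *Let the inputs be standard Gaussian, and let $Q$ be convex with $\sigma(Q)<\infty$. For all $r\ge1$,*

$$\lambda_r(\Pi_dQ)\le C\sigma(Q)^2\,r^{-1-1/(d-1)},\qquad \min_{\dim V\le r}\mathcal G_{\Pi_dQ}(V)\le C\sigma(Q)^2\,r^{-1/(d-1)}.$$

**Proof.** The second bound follows by summing the first. We may assume that $Q(0)=0$ and $\sigma(Q)=1$. Convexity gives $-\frac12Q(-2y)\le Q(y)\le\frac12Q(2y)$, so $\|Q\|_2\le1$. Taking $x=\pm e_i$ in (2.1) shows that $\nabla Q\in L^2$. Consequently $\nabla\Pi_dQ=\Pi_{d-1}\nabla Q$.

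Suppose first that $d=2$. Then $\nabla\Pi_2Q=b+Hy$, where $b=\mathbb E[Q(y)y]$ and $H=\mathbb E[\nabla Q(y)y^T]$ is symmetric. We have $|b|\le1$. Monotonicity of directional derivatives gives $H\succeq0$, and $\operatorname{tr}H\le\mathbb E[Q(2y)-Q(y)]\le2$. Since $\Sigma_{\Pi_2Q}=bb^T+H^2$, we obtain $\lambda_1\le5$ and $\lambda_{r+1}\le4/r^2$.

Now let $j=d-1\ge2$, and assume that $\lambda_r=\lambda_r(\Pi_dQ)>0$. Take $w=w(y)$ from Lemma 1 with $f=\Pi_dQ$ and $s=0$. Because $\deg w\le j$, we have $\mathbb E\langle\nabla Q,w\rangle\ge r\sqrt{\lambda_r}$. Put

$$R=\max(1,|w|/\sqrt r),\qquad \hat w=w/R,$$

so that $\mathbb ER^2\le2$ and $|\hat w|\le\sqrt r$. For $L>0$, apply (2.1) with $x=L\hat w$, multiply by $R$ and take expectations. This gives

$$Lr\sqrt{\lambda_r}\le C+\tfrac12\mathbb E[R\,Q(2L\hat w)]. \tag{2.2}$$

Let $g$ be independent of $y$. By Jensen's inequality and a change of measure,

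$$Q(2x)\le\mathbb EQ(2x+2g)=\mathbb E\big[Q(2g)\,e^{\langle x,g\rangle-|x|^2/2}\big].$$

Set $x=L\hat w$, multiply by $R$ and average over $y$. Cauchy–Schwarz, first in $g$ and then in $(y,y')$, yields

$$\mathbb E[R\,Q(2L\hat w)]\le\big(\mathbb E\,RR'e^{L^2\langle\hat w,\hat w'\rangle}\big)^{1/2}\le\sqrt2\,\big(\mathbb E\,e^{2L^2\langle\hat w,\hat w'\rangle}\big)^{1/4}. \tag{2.3}$$

Given $y'$, the variable $\xi=\langle w,\hat w'\rangle/\sqrt r$ is a polynomial in $y$ of degree at most $j$, with second moment at most one. Since $2/j\le1$,

$$|\langle\hat w,\hat w'\rangle|\le\sqrt r\,\min(\sqrt r,|\xi|)\le r^{1-1/j}|\xi|^{2/j}.$$

Choose $2L^2=c_jr^{-1+1/j}$. By (F2), the right side of (2.3) is bounded by a constant. Then (2.2) gives $\lambda_r\le C/(Lr)^2\le Cr^{-1-1/j}$. □

### 2.1 Relationship to the Karhunen–Loève functional

The KL functional has a constant Hessian, whose Frobenius norm determines its variance. The next theorem shows that the mean Hessian controls the fluctuations of every convex polynomial in the same way.

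**Theorem 2 (Hessian inequality)** *Let $Q$ be a convex polynomial of degree at most $p$. Put $T_j=\mathbb E\nabla^jQ(g)$ and $H=T_2$. Then*

$$\mathbb E|\nabla^2Q(g)|^2=\sum_{j=2}^p\frac{|T_j|^2}{(j-2)!}\le C|H|^2 .$$

Positivity alone would not suffice. The positive semidefinite matrix $gg^T$ has $\mathbb E|gg^T|^2\ge N^2$, whereas $|\mathbb Egg^T|^2=N$.

**Proof.** The identity follows from (F4). We prove the inequality in three steps.

*Step 1: for every symmetric matrix $W$,*

$$|\langle T_4,W\otimes W\rangle|\le C\|H\|_{\rm op}|W|^2. \tag{2.4}$$

If $H=0$, then $Q$ is affine. Otherwise, after scaling and rotating, we may assume that $\|H\|_{\rm op}=1$ and $W=\operatorname{diag}(\omega)$ with $|\omega_1|\ge|\omega_2|\ge\dots$. For $z\in[0,\infty)^N$ define

$$F(z)=\mathbb EQ(\sqrt{z_1}g_1,\dots,\sqrt{z_N}g_N).$$

This is a polynomial of degree at most $m$. Its derivative $\partial_iF$ is half the corresponding expectation of $\partial_i^2Q$, so $\partial_iF\ge0$ and $\partial_iF(\mathbf 1)\le\frac12$. With $B=\nabla^2F(\mathbf 1)$ we have $\langle T_4,W\otimes W\rangle=4\omega^TB\omega$.

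For an index set $I$, let $g_I$ be $g$ with its other coordinates set to zero. The polynomial $\psi(t)=\mathbb EQ(g_{I^c}+tg_I)$ is even and convex, and $\psi'(1)=\sum_{i\in I}H_{ii}\le|I|$. Hence $0\le\psi(1)-\psi(t)\le|I|$ on $[0,1]$. By (F3),

$$|F(\mathbf 1+\alpha\mathbf 1_I)-F(\mathbf 1)|\le C(2+\alpha)^m|I|\qquad(\alpha\ge-1). \tag{2.5}$$

Let $1\le s\le s'$, and let $I,J$ be possibly overlapping index sets with $|I|\le s$ and $|J|\le s'$. Take $a\in[0,1]^N$ supported on $I$ and $b\in[-1,1]^N$ supported on $J$. Put $A=(s'/s)^{1/m}$ and

$$u(\alpha,\beta)=F(\mathbf 1+\alpha a+\beta b)-F(\mathbf 1),\qquad 0\le\alpha\le A,\quad|\beta|\le1 .$$

Monotonicity of $F$ and convexity of $Q$ give

$$F(\mathbf 1-\mathbf 1_J)\le F(\mathbf 1+\alpha a+\beta b)\le\mathbb EQ(g+\sqrt\alpha\,g'_I+g''_J)\le\tfrac12F(\mathbf 1+4\alpha\mathbf 1_I)+\tfrac12F(\mathbf 1+4\cdot\mathbf 1_J).$$

Since $A^ms=s'$, estimate (2.5) shows that $|u|\le Cs'$ on this rectangle.

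Consider $\varphi(\beta)=\partial_\alpha u(0,\beta)=\langle a,\nabla F(\mathbf 1+\beta b)\rangle$. It is nonnegative on $[-1,1]$, with $\varphi(0)\le s$ and $\varphi'(0)=a^TBb$. Applying (F3) in the variable $\alpha/A$ gives $\varphi\le Cs'/A$. Applying it in $\beta$ then gives $|\varphi''|\le Cs'/A$ on $[-1,1]$. Taylor's formula in the direction in which $\varphi$ decreases yields

$$0\le s-t\,|a^TBb|+Ct^2s'/A\qquad(0\le t\le1).$$

Choosing $t=\sqrt{sA/s'}\le1$, we obtain

$$|a^TBb|\le C\sqrt{ss'}\,(s/s')^{1/p}. \tag{2.6}$$

Splitting $a$ into its positive and negative parts extends (2.6) to $a\in[-1,1]^N$ supported on $I$.

Now divide the indices into the blocks $2^l\le i<2^{l+1}$, and put $\kappa_l=2^{l/2}|\omega_{2^l}|$. The ordering of $\omega$ gives $\sum_l\kappa_l^2\le3|\omega|^2$. By (2.6) and the symmetry of $B$,

$$|\omega^TB\omega|\le C\sum_{l,l'}\kappa_l\kappa_{l'}2^{-|l-l'|/p}\le C|\omega|^2 .$$

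This proves (2.4).

*Step 2: $|T_3|^2\le C|H|^2$.*

Fix a vector $v$, and let $W=T_3[v,\cdot,\cdot]$. Gaussian integration by parts gives

$$|W|^2=\mathbb E\big[v^T\nabla^2Q(g)\,Wg\big],\qquad \mathbb E\big[(Wg)^T\nabla^2Q(g)\,Wg\big]=\operatorname{tr}(WHW)+\langle T_4,W\otimes W\rangle .$$

Since $\nabla^2Q\succeq0$, Cauchy–Schwarz and (2.4) imply $|W|^4\le C\,(v^THv)\,\|H\|_{\rm op}|W|^2$. Thus

$$|T_3[v,\cdot,\cdot]|^2\le C\|H\|_{\rm op}\,v^THv. \tag{2.7}$$

Choose coordinates in which $H=\operatorname{diag}(\eta_1,\dots,\eta_N)$ with $\eta_1\ge\dots\ge\eta_N$. Averaging $Q$ over its first $i-1$ variables gives a convex polynomial with mean Hessian $\operatorname{diag}(\eta_i,\dots,\eta_N)$. Applying (2.7) to that polynomial with $v=e_i$ gives $\sum_{j,l\ge i}(T_3)_{ijl}^2\le C\eta_i^2$. By the symmetry of $T_3$,

$$|T_3|^2\le3\sum_i\sum_{j,l\ge i}(T_3)_{ijl}^2\le C|H|^2 .$$

*Step 3: higher orders.*

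Put $\Phi(\theta)=\sum_{j\ge0}\theta^j|T_{j+2}|^2/j!$. For fixed $x$ and $0\le\theta<1$, apply Step 2 to the convex polynomial $z\mapsto Q(\sqrt\theta\,x+\sqrt{1-\theta}\,z)$. This gives

$$(1-\theta)\,\big|\mathbb E\nabla^3Q(\sqrt\theta\,x+\sqrt{1-\theta}\,g)\big|^2\le C\,\big|\mathbb E\nabla^2Q(\sqrt\theta\,x+\sqrt{1-\theta}\,g)\big|^2 .$$

Average over a standard Gaussian $x$ and use (F4) entrywise. The result is $(1-\theta)\Phi'(\theta)\le C\Phi(\theta)$, so Grönwall's inequality gives $\Phi(1/2)\le C\Phi(0)$. Finally, $\Phi$ has nonnegative coefficients and degree at most $p-2$. Hence $\Phi(1)\le2^{p-2}\Phi(1/2)\le C|H|^2$. □

**Corollary 1 (Polynomial norms)** *Suppose that the $p$-th power $Q$ of a norm on $\mathbb R^N$ is a polynomial, and that $H$ is a multiple of the identity. Then $\operatorname{Var}Q(g)\le C(\mathbb EQ(g))^2/N$.*

Indeed, $T_1=0$ and $\operatorname{tr}H=p\,\mathbb EQ(g)$, so the bound follows from (F4) and Theorem 2. The condition on $H$ can always be arranged by minimizing $\mathbb EQ(Ag)$ over matrices $A$ of determinant one.

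### 2.2 Convex polynomials

For a convex polynomial $Q$, let $Q_0(y)=Q(y)-Q(0)-\langle\nabla Q(0),y\rangle$. Then $Q_0\ge0$ and $\mathbb EQ_0(y)=\Delta(Q)$.

**Theorem 3 (Decay for convex polynomials)** *Let $y$ be admissible, and let $Q$ be a convex polynomial of degree at most $p$. For all $r\ge1$,*

$$\lambda_{r+1}(Q)\le\lambda_r(Q_0)\le C\Delta(Q)^2\,r^{-3/2-1/p},\qquad \min_{\dim V\le r}\mathcal G_Q(V)\le C\Delta(Q)^2\,r^{-1/2-1/p}.$$

**Proof.** The quadratic forms of $\Sigma_Q$ and $\Sigma_{Q_0}$ agree on $\nabla Q(0)^\perp$, which gives the first inequality. The last follows by summation. We may therefore assume that $Q=Q_0$ and $\mathbb EQ(y)=1$. Since $0\le Q(tx)\le Q(x)$ for $t\in[0,1]$, (F3) gives

$$Q(tx)\le C(1+|t|)^pQ(x)\qquad(t\in\mathbb R). \tag{2.8}$$

We first bound the Gaussian mean of $Q$. Let $\xi$ have i.i.d. coordinates distributed according to the $p$-point Gauss–Hermite rule. These coordinates are symmetric and bounded by $C$, and $\mathbb EQ(\xi)=\mathbb EQ(g)$. By (F1), $\mathbb E|y_i|\ge c$, so there is $\kappa\le C$ with $|\xi_i|\le\kappa\,\mathbb E|y_i|$.

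For convex $\psi$, the function $\psi(t)+\psi(-t)$ is convex and nondecreasing on $[0,\infty)$. Jensen's inequality therefore gives $\mathbb E\psi(\xi_i)\le\mathbb E\psi(\kappa y_i)$. Replacing one coordinate at a time and using (2.8), we find, in the notation of Theorem 2,

$$T_0=\mathbb EQ(g)\le\mathbb EQ(\kappa y)\le C,\qquad \operatorname{tr}H=\mathbb E\langle\nabla Q(g),g\rangle\le\mathbb EQ(2g)\le C. \tag{2.9}$$

Fix $r\ge1$ with $\lambda_{2r+1}(Q)>0$. Let $U$ be the orthogonal complement of $T_1$ and of the first $r$ eigenvectors of $H$. By (2.9),

$$|P_UHP_U|^2\le\sum_{i>r}\eta_i^2\le C/r.$$

Write $T_j^U$ for the restriction of $T_j$ to $U$ in all arguments. These are the mean derivative tensors of the convex polynomial $z\mapsto\mathbb EQ(z+P_U^\perp g)$ on $U$. By the choice of $U$ and Theorem 2,

$$T_1^U=0,\qquad |T_j^U|\le Cr^{-1/2}\quad(2\le j\le p). \tag{2.10}$$

Take $w$ from Lemma 1 with $f=Q$, this $U$, and $s=r+1$. The polynomial $\langle w,w'\rangle$ in $(y,y')$ has second moment $r$. By (F1),

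$$|\mathbb Ew^{\otimes j}|^2=\mathbb E\langle w,w'\rangle^j\le Cr^{j/2}\qquad(j\le p).$$

Let $g$ be independent of $y$. Jensen's inequality, (F4) and (2.10) give

$$\mathbb EQ(Lw)\le\mathbb EQ(Lw+g)=\sum_{j=0}^p\frac{L^j}{j!}\langle T_j^U,\mathbb Ew^{\otimes j}\rangle\le C+Cr^{-1/2}\sum_{j=2}^p(Lr^{1/4})^j .$$

For $L=r^{-1/4+1/(2p)}$ the right side is at most $C$. By Lemma 1, (2.1) and (2.8),

$$Lr\sqrt{\lambda_{2r+1}(Q)}\le\mathbb E\langle\nabla Q,Lw\rangle\le C\big(\mathbb EQ(y)+\mathbb EQ(Lw)\big)\le C .$$

Thus $\lambda_{2r+1}(Q)\le Cr^{-3/2-1/p}$.

To bound $\lambda_1(Q)$, note that (F4), (F1) and (2.9) give $|T_j|\le C\|Q(g)\|_2\le C$ for every $j$. The same calculation with $U=\mathbb R^N$, $s=0$ and $r=L=1$ then gives $\lambda_1(Q)\le C$. Monotonicity of the eigenvalues covers the even indices. □

**Remark 3 (Origin of the two exponents)** In both proofs, the final error is the inverse square of the typical length $L\sqrt r$ of the planted signal. A length of order $r^{1/(2(d-1))}$ is hidden from every square-integrable test. A length of order $r^{1/4}$ is hidden from polynomials of fixed degree, and Theorem 2 supplies a further factor $r^{1/(2p)}$. For rank-one tensor signals, the first two lengths are the orders of the statistical and low-degree thresholds of tensor PCA [10, 12].

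## 3 The sampling approach and its error

We analyze the simplest rule proposed in [16, (3.1)]. Draw independent inputs $y^1,\dots,y^k$, put $X_i=\nabla Q(y^i)$, and set

$$V_k=\operatorname{span}\{X_1,\dots,X_k\}.$$

As noted in [16], the Gaussian estimates for randomized low-rank approximation do not apply to nonlinear gradients. We use instead a leave-one-out identity familiar from ridge regression [13].

**Theorem 4 (Error of the sampled subspace)** *Let $k\ge1$.*

*(a) If $y$ is admissible and $Q$ is a convex polynomial of degree at most $p$, then*

$$\mathbb E\,\mathcal G_Q(V_k)\le C\Delta(Q)^2\,k^{-1/2-1/p}.$$

*(b) If $y$ is standard Gaussian and $Q$ is convex and $\ell$-Lipschitz, then*

$$\mathbb E\,\mathcal G_{\Pi_dQ}(V_k)\le C\big(\sigma(Q)^2+\ell^2\big)\,k^{-1/d}.$$

**Proof.** (a) We may assume that $\Delta(Q)=1$. Put $\nu=1/2+1/p$, and let $t_r=Cr^{-\nu}$ be the bound on $\sum_{i>r}\lambda_i(Q)$ from Theorem 3. We claim that for some integer $K$, depending only on $p$,

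$$\mathbb P\big(\mathcal G_Q(V_{Kr})>(K+1)t_r\big)\le\tfrac12\qquad(r\ge1). \tag{3.1}$$

Let $n=Kr$, $\tau=(n+1)t_r/r$ and $S=\sum_{i=1}^nX_iX_i^T$. With a further independent sample $X_0$, put

$$\xi=X_0^T(S+\tau I)^{-1}X_0,\qquad \bar\xi=\mathbb E[\xi\mid S].$$

Since $P_{V_n}^\perp\preceq\tau(S+\tau I)^{-1}$, we have $\mathcal G_Q(V_n)\le\tau\bar\xi$.

For $S_+=S+X_0X_0^T$, the Sherman–Morrison formula gives $\xi/(1+\xi)=X_0^T(S_++\tau I)^{-1}X_0$. By exchangeability and concavity of the trace function below,

$$\mathbb E\frac{\xi}{1+\xi}=\frac{\mathbb E\operatorname{tr}\big[S_+(S_++\tau I)^{-1}\big]}{n+1}\le\frac1{n+1}\sum_i\frac{(n+1)\lambda_i}{(n+1)\lambda_i+\tau}\le\frac{2r}{n+1}.$$

Given $S$, the variable $\xi$ is a nonnegative polynomial of degree at most $2p$. By (F1) and the Paley–Zygmund inequality, $\mathbb P(\xi\ge\bar\xi/2\mid S)\ge c$. Hence $\mathbb E[\xi/(1+\xi)\mid S]\ge c/3$ whenever $\bar\xi>1$. It follows that $\mathbb P(\bar\xi>1)\le6/(cK)$. Since $\tau\le(K+1)t_r$, this proves (3.1) for $K\ge12/c$.

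Next, Theorem 3 gives

$$\mathbb E\,\mathcal G_Q(V_1)\le\mathbb E|X_0-X_1|^2\le2\sum_i\lambda_i(Q_0)\le C,$$

which settles the case $k\le K$. For $k>K$, let $J\ge0$ be maximal with $K2^J\le k-1$, and put $V'=\operatorname{span}\{X_2,\dots,X_k\}$. For $0\le l\le J$, these samples contain $2^l$ independent batches of size $K2^{J-l}$. By (3.1),

$$\mathbb P\big(\mathcal G_Q(V')>C2^{-\nu(J-l)}\big)\le2^{-2^l}.$$

We have $\mathcal G_Q(V_k)\le\min\{\mathcal G_Q(V'),\mathcal G_Q(V_1)\}$, and $V_1$ is independent of $V'$. Therefore

$$\mathbb E\,\mathcal G_Q(V_k)\le C2^{-\nu J}+C\sum_{l=1}^J2^{-\nu(J-l)}\,2^{-2^{l-1}}+C2^{-2^J}\le Ck^{-\nu}.$$

(b) Let $f=\Pi_dQ$, and let $(\lambda_i,v_i)$ be the eigenpairs of $\Sigma_f$ with $\lambda_i>0$. The polynomial $h_i=\langle\nabla f,v_i\rangle/\sqrt{\lambda_i}$ has degree at most $d-1$ and unit $L^2$ norm, and $\mathbb E[h_i\nabla Q]=\sqrt{\lambda_i}\,v_i$.

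The sample mean $k^{-1}\sum_lh_i(y^l)X_l$ lies in $V_k$, and it estimates $\sqrt{\lambda_i}\,v_i$ with mean square error at most $\ell^2/k$. Thus $\lambda_i\,\mathbb E|P_{V_k}^\perp v_i|^2\le\ell^2/k$. Using this for $i\le r$ and Theorem 1 for $i>r$, we get

$$\mathbb E\,\mathcal G_f(V_k)\le r\ell^2/k+C\sigma(Q)^2r^{-1/(d-1)}.$$

Take $r=\lceil k^{1-1/d}\rceil$. □

## 4 Extremal examples

We now show that none of the exponents can be improved. The examples are a spectral moment of a random matrix, the maximum of a random multilinear form, and a perturbation of the latter that slows down sampling.

**Theorem 5 (Sharpness)** *Let $r,k\ge1$. In each statement, $N$ and $Q$ may depend on $r$ or $k$.*

*(a) For every admissible coordinate law, there is a convex polynomial $Q$ of degree $p$ with $\Delta(Q)\le1$ such that $\mathcal G_Q(V)\ge cr^{-1/2-1/p}$ whenever $\dim V\le r$.*

*(b) For Gaussian inputs, there is a convex 1-Lipschitz $Q$ with $\sigma(Q)\le1$ such that $\mathcal G_{\Pi_dQ}(V)\ge cr^{-1/(d-1)}$ whenever $\dim V\le r$.*

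*(c) For Gaussian inputs, there is a convex 1-Lipschitz $Q$ with $\sigma(Q)\le1$ such that $\mathbb E\,\mathcal G_{\Pi_dQ}(V_k)\ge c\,(k\log 2k)^{-1/d}$.*

The proof occupies §§4.1–4.3. By rescaling $Q$, it suffices to bound its scale and Lipschitz constant by $C$.

In each example we find a set $I$ of coordinates and orthonormal polynomials $h_i$, $i\in I$, with $\mathbb E[h_i\nabla Q]=\mu e_i$. Bessel's inequality then gives

$$\mathcal G_f(V)\ge\mu^2\Big(|I|-\sum_{i\in I}|P_Ve_i|^2\Big)\ge\mu^2\big(|I|-\dim V\big) \tag{4.1}$$

for $f=Q$. If the inputs are Gaussian and $\deg h_i\le d-1$, then (4.1) also holds for $f=\Pi_dQ$.

### 4.1 A spectral moment of a bordered matrix

For $p=2$, take $Q=|y|^2/N$ with $N=2r$. Then $\Delta(Q)=1$ and $\mathcal G_Q(V)\ge1/r$.

For $p=2m\ge4$, let $n=\lceil\sqrt{2r}\rceil$ and index the inputs as $y_{ij}$, $0\le i,j\le n$. With $a=n^{-1/2-1/p}$ and $b=n^{-1/2}$, define

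$$M_{00}=y_{00},\qquad M_{i0}=b\,y_{i0},\qquad M_{0j}=b\,y_{0j},\qquad M_{ij}=a\,y_{ij}\qquad(i,j\ge1).$$

Let $Q=\operatorname{tr}(MM^T)^m$. This is the $p$-th power of the Schatten $p$-norm of $M$, so it is a convex polynomial.

For $Z=(y_{ij})_{i,j\ge1}$ we have $\mathbb E\operatorname{tr}(ZZ^T)^m\le Cn^{m+1}=Ca^{-p}$. Indeed, a closed walk contributes to this expectation only if it uses each edge an even number of times, and then it visits at most $m+1$ vertices. The corner of $M$ and its two borders have Schatten norms with bounded $p$-th moments. The triangle inequality therefore gives $\Delta(Q)\le C$.

For $i,j\ge1$, put $h_{ij}=y_{00}y_{i0}y_{0j}$. These polynomials are orthonormal. Changing the sign of a row or a column preserves both $Q$ and the input law, and $y_{ij}$ is the only coordinate that transforms as $h_{ij}$ does under all such changes. Hence $\mathbb E[h_{ij}\nabla Q]=\mu e_{ij}$, with a common $\mu$ by permutation symmetry.

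All coefficients of $Q$ are nonnegative, and so are the expectations of all monomials. The monomial $y_{00}^{p-3}y_{i0}y_{ij}y_{0j}$ occurs in $Q$ with coefficient at least $ab^2$. Therefore $\mu\ge ab^2\,\mathbb Ey_{00}^{p-2}\ge ab^2$. By (4.1),

$$\mathcal G_Q(V)\ge\tfrac12a^2b^4n^2=\tfrac12n^{-1-2/p}\ge cr^{-1/2-1/p}.$$

This proves (a).

### 4.2 The maximum of a random multilinear form

Let $j=d-1$ and $n\ge1$. We construct a convex $Q$, with $\sigma(Q)$ and Lipschitz constant at most $C$, and centered polynomials $h_i$ of degree $j$ as in (4.1), such that

$$|I|=n^{d-1},\qquad \mu^2\ge cn^{-d},\qquad \sum_{i\in I}(\partial_iQ)^2\le1/n\quad\text{almost everywhere}. \tag{4.2}$$

For $j=1$, take $Q=n^{-1}\sum_{i\le n}|y_i|$ and $h_i=y_i$. Then $\mu=\sqrt{2/\pi}/n$, and (4.2) holds.

For $j\ge2$, let the inputs consist of vectors $x^1,\dots,x^j\in\mathbb R^n$ and a tensor $Z\in(\mathbb R^n)^{\otimes j}$. For a constant $\beta\in(0,1]$ to be chosen, set

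$$Q=\max_{u^1,\dots,u^j\in\{\pm1\}^n}\Big\{\frac1n\sum_{s=1}^j\langle x^s,u^s\rangle+\beta n^{-d/2}\langle Z,u^1\otimes\dots\otimes u^j\rangle\Big\}.$$

This function is convex and positively homogeneous, with Lipschitz constant at most $\sqrt{d/n}$. Put

$$a_s=\frac1n\sum_i|x^s_i|,\qquad \zeta=n^{-d/2}\max_u|\langle Z,u^1\otimes\dots\otimes u^j\rangle| .$$

The variable $\zeta$ is the largest absolute value of $2^{jn}$ centered Gaussians of variance $1/n$, so $\mathbb E\zeta^2\le C$. Each fixed moment of $a_s$ is bounded uniformly in $n$. Since $|Q|\le\sum_sa_s+\zeta$, we get $\sigma(Q)\le C$.

Let $I$ index the entries of $Z$, and put $h_i=x^1_{i_1}\cdots x^j_{i_j}$ for $i=(i_1,\dots,i_j)$. The maximizer $u$ is almost surely unique, and

$$\partial_iQ=\beta n^{-d/2}u^1_{i_1}\cdots u^j_{i_j}.$$

This gives the last condition in (4.2).

The function $Q$ is unchanged if we flip the sign of $x^s_l$ together with the signs of all entries of $Z$ whose $s$-th index is $l$. Only the coordinate $Z_i$ transforms as $h_i$ does under all these changes. Hence $\mathbb E[h_i\nabla Q]=\mu e_i$, with a common $\mu$ by permutation symmetry. Averaging over $i$ gives

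$$\mu=\beta n^{-d/2}\,\mathbb E\prod_sb_s,\qquad b_s=\langle x^s,u^s\rangle/n .$$

We have $|b_s|\le a_s$. Comparing the maximizer with the choice $u^s=\operatorname{sign}x^s$ gives $\sum_s(a_s-b_s)\le2\beta\zeta$. Therefore

$$\mathbb E\prod_sb_s\ge\mathbb E\prod_sa_s-2\beta\,\mathbb E\big[\zeta\max_sa_s^{\,j-1}\big]\ge(2/\pi)^{j/2}-C\beta .$$

A sufficiently small $\beta$, depending only on $d$, completes the proof of (4.2).

With $n=\lceil(2r)^{1/(d-1)}\rceil$, estimates (4.1) and (4.2) give $\mathcal G_{\Pi_dQ}(V)\ge c/n$. This proves (b).

### 4.3 A perturbation that slows down sampling

Let $n_0=2k^2$ and $n=\lceil(2k\log n_0)^{1/d}\rceil$. To the function of §4.2 add

$$\max_{l\le n_0}z_l\big/\sqrt{\log n_0},$$

where the $z_l$ are new Gaussian inputs. The scale and the Lipschitz constant remain bounded. The identity $\mathbb E[h_i\nabla Q]=\mu e_i$ and the conditions (4.2) persist, because each $h_i$ is centered and independent of $z$.

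With probability at least $3/4$, the new maximum is attained at a different index in each of the $k$ samples. On this event, the matrix $X$ with columns $X_1,\dots,X_k$ satisfies $X^TX\succeq(\log n_0)^{-1}I_k$. Consequently $P_{V_k}=X(X^TX)^{-1}X^T\preceq(\log n_0)XX^T$. By (4.2),

$$\sum_{i\in I}|P_{V_k}e_i|^2\le\frac{k\log n_0}{n}\le\frac{n^{d-1}}2 .$$

The first inequality in (4.1) now gives $\mathbb E\,\mathcal G_{\Pi_dQ}(V_k)\ge c/n$. This proves (c) and completes the proof of Theorem 5. □

## 5 Conclusions

For a convex polynomial QoI of degree $p$ with admissible inputs, the existence of an active subspace need not be assumed. A number of gradient samples of order $\varepsilon^{-4p/(p+2)}$ gives an expected squared gradient error of at most $\varepsilon^2\Delta(Q)^2$, whatever the number of inputs. In the worst case, no subspace whose dimension is of smaller order does as well. For general convex functions of Gaussian inputs with $\sigma(Q)<\infty$, every chaos truncation also has an active subspace, with sharp exponent $1/(d-1)$. In this case the sampled span can lag behind the best subspace by a power of $k$.

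The results have four limitations:

- We have not tracked how the constants depend on the degree.
- Theorem 1 does not bound the truncation error $\|Q-\Pi_dQ\|_2$.
- For non-Gaussian inputs we control only the gradient error, because (1.1) uses the Gaussian structure.
- A logarithmic factor remains between Theorems 4(b) and 5(c).
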